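\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\SoC}{\mathrm{SoC}}

\begin{document}

\title{A Short Proof That Goal-Staying Sum-of-Costs\\
Anonymous Multi-Agent Path Finding Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Anonymous Multi-Agent Path Finding (AMAPF), interchangeable agents
must reach a set of goals without colliding. Ma recently proved that
minimizing the sum-of-costs (SoC) is NP-hard when agents stay at their
goals. His reduction from 3-SAT uses variable and clause gadgets, delay
paths, and a potential function. We give a short proof that needs none
of these. The graph is the incidence graph of a three-dimensional
matching instance, with a leaf attached to each element of one class,
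and correctness follows by counting the goals that cost at least two.
Combined with known hardness results for three-dimensional matching,
the same reduction shows that goal-staying SoC minimization is NP-hard
on planar bipartite graphs of maximum degree four, and that it has no
polynomial-time approximation scheme on general graphs unless
$\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Multi-Agent Path Finding (MAPF)~\cite{Stern2019} is the problem of
moving agents through a graph to their goals so that no two collide.
\emph{Anonymous MAPF} (AMAPF) prescribes only the set of goals, and the
solver decides which agent takes which. In this setting, network flow
minimizes the makespan or the total distance in polynomial
time~\cite{YuLaValleFlow}. It also minimizes the sum-of-costs (SoC),
the total of the agents' completion times, provided that agents
disappear at their goals~\cite{YuLaValleFlow,AliYakovlev2026}.

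In the standard model, agents stay at their goals, and
Ma~\cite{Ma2026} proved that minimizing SoC is then NP-hard. His
reduction from 3-SAT gives each variable two gates, a bottleneck, and a
selector agent. Clause agents approach the gates along private paths
whose lengths keep them apart in time, and the selectors arrive last.
A potential function forces every agent to advance without waiting,
and a case analysis determines which agents end at the gates.
\emph{How much of this machinery does the theorem need?}

We show that \textbf{an incidence graph with pendant leaves suffices}.
We start from a three-dimensional matching instance with $q$ elements
in each class, and make every triple both a start and a goal. Every
solution has $3q$ goals that cost at least two each, and $q$ of them
are triples. A budget of $6q$ therefore freezes all other triples. The
agents that start on elements can leave only through the $q$ unfrozen
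triples, which forces these to form a perfect matching.

The paper contributes:
\begin{enumerate}
\item a short proof of Ma's theorem, in the same model, whose only
external ingredient is the NP-hardness of three-dimensional matching
(Section~\ref{sec:hardness}); and
\item two consequences of the unchanged reduction: hardness on planar
bipartite graphs of maximum degree four, and hardness of approximation
within some constant factor on general graphs
(Section~\ref{sec:extensions}). Bounded degree, planarity, and
inapproximability were proposed in~\cite{Ma2026} as possible extensions.
\end{enumerate}

\section{Related Work: Hardness Proofs for MAPF}
\label{sec:related}

For labeled agents, minimizing SoC is NP-hard on general
graphs~\cite{YuLaValleHard}, planar graphs~\cite{Yu2016}, and grids with
holes~\cite{Banfi2017}. Two teams of interchangeable agents suffice for
hardness on grids with holes~\cite{Geft2023} and on
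trees~\cite{Geft2026}. These results do not cover a single team. For
one team, even meeting prescribed deadlines at the goals reduces to
network flow~\cite{Fine2023}, although an added connectivity constraint
makes it NP-hard to decide whether makespan two is
achievable~\cite{Fekete2023,Suzuki2026}.

The closest work is~\cite{Ma2026}, which contains the only earlier proof
of Theorem~\ref{thm:hardness} that we know of. We borrow three ideas
from it. The first is to use vertices that are both starts and goals as
gates, closed for as long as their agents stand still. The second is to
charge SoC to goals instead of agents, as Ma does in his integer
program. The third is to place a bottleneck with a pendant goal behind
the gates. This shape occurs in his variable gadget and in his
integrality-gap example, where he shows that the bottleneck and its leaf
together cost at least four. No result of~\cite{Ma2026} is assumed here.

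The new step is to observe that each bottleneck also forces a cost of
two on \emph{a single one} of its gates, and to let these costs exhaust
the budget. The reductions in~\cite{YuLaValleHard,Ma2026} instead use a
distance bound as the budget, so their agents may never wait. Our budget
permits waiting, which removes the need for delay paths.
Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[t]
\centering
\caption{The two reductions. The formula has $n$ variables and $m$
clauses. The matching instance has $3q$ elements and triple set $M$.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
 & \textbf{Ma~\cite{Ma2026}} & \textbf{This work}\\
\midrule
Source problem & 3-SAT & 3D matching\\
Vertices & $\Theta(nm+m^2)$ & $4q+|M|$\\
Delay paths & lengths up to $m+1$ & none\\
Makespan of witness & $m+2$ & $2$\\
Lower bound & potential function & $3q$ goals of cost $\geq2$\\
\bottomrule
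\end{tabular}
\end{table}

\section{Problem Formulation}
\label{sec:problem}

We use the model of~\cite{Ma2026}. An instance $(G,S,D)$ consists of an
undirected graph $G$ and two vertex sets of equal size, the starts $S$
and the goals $D$, which may overlap. At time $0$ there is one agent on
each start. In \emph{step} $t\geq1$, which leads from time $t-1$ to time
$t$, each agent waits or crosses an edge. Two agents may never share a
vertex or swap places along an edge.

In a \emph{solution}, each goal $g$ is assigned its own agent, which
stays on $g$ forever from some time on. The earliest such time is that
agent's completion time. We denote it by $T_g$ and call it the
\emph{cost} of $g$. The makespan is $\max_g T_g$, and AMAPF-SoC asks for
a solution that minimizes
\[
  \SoC=\sum_{g\in D}T_g .
\]

Our lower bounds rest on one property of goal staying. For every
goal~$g$,
\begin{equation}
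  \text{an agent enters or leaves $g$ in step $t$}
  \;\Longrightarrow\; T_g\geq t.
  \label{eq:stay}
\end{equation}
Otherwise the agent assigned to $g$ would be there at both times $t-1$
and $t$, and the moving agent would collide with it.

It is folklore that a solution exists whenever each component of $G$
has as many starts as goals. Take a leaf $v$ of a spanning tree of a
component. If $v$ is an empty goal, walk the nearest agent in the tree
to it. If $v$ is an occupied non-goal, advance all agents on the tree
path from $v$ to the nearest empty vertex by one edge. Then delete $v$
from the tree and repeat. We use this fact only to ensure that our
instances have an optimum.

\section{NP-Hardness of Optimal AMAPF-SoC}
\label{sec:hardness}

\begin{theorem}[Ma~\cite{Ma2026}]
\label{thm:hardness}
It is NP-hard to find a solution of minimum SoC in goal-staying AMAPF.
\end{theorem}

An instance of \emph{three-dimensional matching} (3DM) consists of
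disjoint sets $X,Y,Z$, each of size $q$, and a set of triples
$M\subseteq X\times Y\times Z$. A \emph{matching} is a set of pairwise
disjoint triples of $M$, and it is \emph{perfect} if it has size $q$.
Equivalently, a perfect matching is a set of $q$ triples that cover all
$3q$ elements. Deciding whether one exists is
NP-complete~\cite{Karp1972}.

The \emph{incidence graph} has vertex set $X\cup Y\cup Z\cup M$ and
joins each triple to its three elements. We assume that each of its
components contains equally many elements of $X$, $Y$, and $Z$. This is
easy to test, and if it fails there is no perfect matching.

\subsection{Reduction}

Let $G$ be the incidence graph with a new leaf $z'$ attached to each
$z\in Z$, and let $Z'$ be the set of these leaves. Put
\[
  S=X\cup Y\cup M,
  \qquad
  D=M\cup Z\cup Z'.
\]
Figure~\ref{fig:reduction} gives an example. Each component of $G$ has
as many starts as goals, so the instance has a solution.

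\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1cm,y=0.85cm,font=\small,
  vertex/.style={circle,draw,minimum size=6.5mm,inner sep=0pt},
  src/.style={vertex,fill=gray!25},
  dst/.style={vertex,double},
  gate/.style={vertex,double,fill=gray!25}]
\node[src]  (x1) at (0,3)   {$x_1$};
\node[src]  (y1) at (0,2)   {$y_1$};
\node[src]  (x2) at (0,1)   {$x_2$};
\node[src]  (y2) at (0,0)   {$y_2$};
\node[gate] (e1) at (2,2.7) {$e_1$};
\node[gate] (e2) at (2,1.5) {$e_2$};
\node[gate] (e3) at (2,0.3) {$e_3$};
\node[dst]  (z1) at (4,2.7) {$z_1$};
\node[dst]  (z2) at (4,0.3) {$z_2$};
\node[dst]  (l1) at (6,2.7) {$z_1'$};
\node[dst]  (l2) at (6,0.3) {$z_2'$};
\draw[very thick] (x1)--(e1) (y1)--(e1) (e1)--(z1) (z1)--(l1);
\draw[very thick] (x2)--(e3) (y2)--(e3) (e3)--(z2) (z2)--(l2);
\draw (x2)--(e2) (y1)--(e2) (e2)--(z2);
\end{tikzpicture}
\caption{The whole construction for $e_1=(x_1,y_1,z_1)$,
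$e_2=(x_2,y_1,z_2)$, and $e_3=(x_2,y_2,z_2)$. Starts are shaded, goals
have a double border, and each line is one edge. The perfect matching
$\{e_1,e_3\}$ gives a solution of SoC $12$ along the thick edges.}
\label{fig:reduction}
\end{figure}

\subsection{SoC Threshold}

\begin{lemma}
\label{lem:threshold}
For every solution there is a set $M^*\subseteq M$ of $q$ triples that
covers $Z$ and satisfies
\[
  \SoC\;\geq\;6q+\sum_{e\in M\setminus M^*}T_e .
\]
\end{lemma}

\begin{proof}
Fix $z\in Z$. Neither $z'$ nor its only neighbor $z$ is a start, so
$T_{z'}\geq2$. The two agents assigned to $z$ and $z'$ start outside
$\{z,z'\}$, so each must enter $z$ from a triple containing $z$. They
cannot both do so in step $1$. Hence one of them moves from such a
triple $e_z$ to $z$ in a step $t\geq2$, and \eqref{eq:stay} gives
$T_{e_z}\geq2$ and $T_z\geq2$.

Let $M^*=\{e_z:z\in Z\}$. The triples $e_z$ are distinct, because a
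triple contains only one element of $Z$. Thus $M^*\cup Z\cup Z'$
consists of $3q$ goals, each of cost at least two. The remaining goals
are those in $M\setminus M^*$.
\end{proof}

\subsection{Correctness}

\begin{lemma}
\label{lem:complete}
A perfect matching yields a solution with SoC $6q$ and makespan two.
\end{lemma}

\begin{proof}
For each triple $e=(x,y,z)$ of the matching, move the agents that start
on $e$, $x$, and $y$ according to the rows of
\[
\begin{array}{ccc}
 t=0 & t=1 & t\geq2\\ \hline
 e & z & z'\\
 x & e & z\\
 y & y & e
\end{array}
\]
The agents on the other triples never move. The three rows contain no
collision, and different triples of the matching use disjoint sets of
vertices. All goals are occupied from time $2$ on. The $3q$ moving
agents cost two each, and the others cost zero.
\end{proof}

\begin{lemma}
\label{lem:sound}
A solution with SoC at most $6q$ yields a perfect matching.
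\end{lemma}

\begin{proof}
Take $M^*$ from Lemma~\ref{lem:threshold}. Every triple outside $M^*$
has cost zero, so by \eqref{eq:stay} no agent ever enters it. An agent
that starts on $w\in X\cup Y$ must move, since $w$ is not a goal. Its
first move enters a triple containing $w$, and this triple must belong
to $M^*$. Hence the $q$ triples of $M^*$ cover $X\cup Y$ as well as~$Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
The instance $(G,S,D)$ can be built in polynomial time. By
Lemmas~\ref{lem:complete} and~\ref{lem:sound}, its minimum SoC is at
most $6q$ exactly when $M$ contains a perfect matching. This threshold
question is therefore NP-hard, and an optimal solution answers it.
\end{proof}

The theorem also holds for connected graphs, as it does
in~\cite{Ma2026}. Adding a path through all vertices of $M$ connects
$G$, and edges between triples affect none of the three proofs.

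\section{Restricted Graphs and Approximation}
\label{sec:extensions}

Two stronger statements follow by applying the same reduction, without
the added path, to other hard versions of 3DM.

\begin{corollary}
\label{cor:planar}
Deciding whether a goal-staying AMAPF instance has a solution with SoC
at most a given bound is NP-hard on planar bipartite graphs of maximum
degree four. This remains true if the solution must also have makespan
at most two.
\end{corollary}

\begin{proof}
Dyer and Frieze~\cite{DyerFrieze1986} proved that 3DM is NP-complete
when the incidence graph is planar and every element lies in at most
three triples. Attaching the leaves keeps the graph planar and all
degrees at most four. Every edge of $G$ joins $M\cup Z'$ to
$X\cup Y\cup Z$, so $G$ is bipartite. Lemmas~\ref{lem:complete}
and~\ref{lem:sound} give both claims.
\end{proof}

\begin{corollary}
\label{cor:approx}
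There is a constant $\rho>1$ such that approximating the minimum SoC of
goal-staying AMAPF on general graphs within a factor $\rho$ is NP-hard.
\end{corollary}

\begin{proof}
Petrank~\cite{Petrank1994} proved that, for some $\varepsilon>0$, it is
NP-hard to distinguish 3DM instances with a perfect matching from those
in which every matching has size at most $(1-\varepsilon)q$. In the
first case the minimum SoC is $6q$.

In the second case, consider a solution with SoC $6q+r$ and take $M^*$
from Lemma~\ref{lem:threshold}. By that lemma and \eqref{eq:stay}, at
most $r$ triples outside $M^*$ are ever entered. Every element of
$X\cup Y$ lies in the first triple that its agent enters. So if $M^*$
misses $a$ elements of $X$ and $b$ elements of $Y$, then $a+b\leq2r$.
Deleting $a$ triples from $M^*$ removes all repetitions in $X$, and
deleting at most $b$ more removes all repetitions in $Y$. What remains
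is a matching of size at least $q-2r$. Hence $r\geq\varepsilon q/2$, and
the SoC is at least $(1+\varepsilon/12)\,6q$. Any $\rho$ with
$1<\rho<1+\varepsilon/12$ separates the two cases.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:conclusion}

The hardness of goal-staying AMAPF-SoC follows from one local count.
Filling $z$ and $z'$ keeps an adjacent triple in use until at least
time two, and a budget of $6q$ pays for only one such triple per
element of $Z$. Soundness requires no knowledge of which agent ends at
which goal, and it never uses the rule against swaps.

The makespan bound in Corollary~\ref{cor:planar} cannot be lowered
unless $\mathrm{P}=\mathrm{NP}$. With a single step, minimizing SoC is
an assignment problem in which waiting costs zero and crossing an edge
costs one. An optimal assignment contains no swap, since both agents
could wait instead. Our argument does not settle the complexity on
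grids, trees, or graphs of maximum degree three, nor the best
approximation ratio achievable in polynomial time.

\end{document}
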